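# A short convergence proof for proximal methods with penalization effects in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Gárciga Otero and Iusem for the inexact interior proximal point-extragradient method in reflexive Banach spaces. The proof rests on the fact that the decrease of the Bregman distance in one iteration is an affine function of the reference point. It uses neither normal cone operators nor theorems on sums of monotone operators. For paramonotone problems, under the original conditions on the regularizing function, it replaces pseudomonotonicity by the assumption that the feasible part of the domain of the operator is closed and convex. The original statement lists a uniform continuity condition which excludes constraints. We prove optimality of the weak accumulation points without this condition, and show by an example that it cannot simply be deleted from the assertion on weak convergence of the whole sequence.

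## 1 Introduction

Let $C$ be a closed and convex set with nonempty interior in a reflexive Banach space $B$, and let $T:B\to\mathcal P(B^*)$ be maximal monotone. The interior proximal point method for the variational inequality problem VIP$(T,C)$ passes from $x^k$ to the solution $x^{k+1}$ of

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}),\tag{1}$$

where $f$ is a convex function with domain $C$ whose derivative blows up at the boundary $\partial C$. This makes the subproblems unconstrained. It also complicates the analysis, because the left hand side of (1) need not tend to zero when the solutions lie on $\partial C$.

For para- and pseudomonotone operators, the method was studied in [5] in Hilbert spaces and in [6] in Banach spaces. Solodov and Svaiter [15] introduced an inexact version with a relative error criterion, and removed pseudomonotonicity in finite dimension. Gárciga Otero and Iusem [8] carried this version to reflexive Banach spaces. Their main result, Theorem 3.5 of [8], states that all weak accumulation points of the iterates are solutions, either in the optimization case or for para- and pseudomonotone $T$. It adds that the whole sequence converges weakly when $f'$ is weakly continuous. Later analyses known to us are finite dimensional [4, 11] or concern solutions in the interior of the domain of $f$ [3]. The closest earlier proof is therefore the one in [8]. It rewrites the problem as $0\in(T+N_C)(x)$, with $N_C$ the normal cone operator, derives a list of estimates from the four-point equality, and then invokes outside results to transfer pseudo- and paramonotonicity to $T+N_C$.

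Our purpose is to prove this theorem with less. The one-step decrease of the Bregman distance to a point $y$ is affine in $y$. It tends to zero at a solution and, under condition H3(a) of [8], at a weak accumulation point along the corresponding subsequence. Hence it tends to zero on the segment joining them, and plain monotonicity at the points of this segment does the work previously done by pseudomonotonicity. The operator $T+N_C$ never appears. The only outside facts needed are weak sequential compactness of bounded sets, and weak closedness of closed convex sets and epigraphs.

Several ingredients are known. The basic estimate, (6) below, is that of [15], and the optimization case follows the pattern of [7] and [8]. Testing monotonicity along a segment is Minty's device [13], the final use of paramonotonicity is as in [10], and uniqueness of the accumulation point is Opial's argument [14] in its Bregman form (see e.g. [3], Theorem 2.8). Our contribution to the proof is the use of affinity to move the estimate onto the segment.

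The statement in [8] calls for one comment. It assumes both uniform continuity of $f'$ on bounded sets (H3) and boundary coerciveness (H6). As Section 2 of [8] points out, these conflict at the boundary; together they force $C=B$. The interest of the theorem thus lies in what survives without H3. We prove the theorem as stated, and we prove its assertion on accumulation points without H3. The assertion on the whole sequence, for which [8] gives no argument, holds without H3 when some solution is interior, and also for the entropic regularizations of polyhedra considered in [8]. In general it fails without H3, weak continuity being understood in the sequential sense.

Section 2 fixes the definitions and hypotheses. Section 3 presents the algorithm and the complete proof. Section 4, on which that proof does not depend, contains the polyhedral case and the counterexample. Section 5 gives some final remarks.

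## 2 Preliminaries

Throughout, $B$ is a real reflexive Banach space, $T:B\to\mathcal P(B^*)$ is maximal monotone, and $C\subset B$ is closed and convex with nonempty interior. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A weak accumulation point is the weak limit of a subsequence.

**Definition 2.1.** The solution set $S$ of VIP$(T,C)$ consists of the points $\bar x\in C$ for which some $\bar v\in T(\bar x)$ satisfies

$$\langle\bar v,y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$

**Definition 2.2.** $T$ is *paramonotone* in $C$ if, whenever $z,z'\in C$, $w\in T(z)$, $w'\in T(z')$ and $\langle w-w',z-z'\rangle=0$, we have $w'\in T(z)$ and $w\in T(z')$.

We shall not need the definition of pseudomonotonicity. We only record that in [8] (Definition 2.2) it includes the requirement that $\operatorname{dom}T$ be closed and convex.

Let $\mathcal F$ be the class of lower semicontinuous convex functions $f:B\to\mathbb R\cup\{\infty\}$ with $\operatorname{dom}f=C$ which are Gâteaux differentiable on $\operatorname{int}(C)$. The *Bregman distance* of $f\in\mathcal F$ is

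$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle\ge0,\qquad y\in C,\ x\in\operatorname{int}(C).$$

We keep the labels of [8] for the conditions on $f$. All sequences in this list lie in $\operatorname{int}(C)$.

**H1:** For each $y\in C$, the level sets of $D_f(y,\cdot)$ are bounded.

**H2:** If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $y^k-x^k\to0$.

**H3:** $f'$ is uniformly continuous on bounded subsets of $\operatorname{int}(C)$.

**H3(a):** If $x^k\rightharpoonup x$, $y^k\rightharpoonup x$ and $D_f(x^k,y^k)\to0$, then $D_f(x,x^k)-D_f(x,y^k)\to0$.

**H4:** $f'$ maps $\operatorname{int}(C)$ onto $B^*$.

**H5:** If $x^k\rightharpoonup x\in\operatorname{int}(C)$, then $f'(x^k)\rightharpoonup f'(x)$.

**H6:** If $\{z^k\}$ is bounded and $d(z^k,\partial C)\to0$, then $D_f(y,z^k)\to\infty$ for all $y\in\operatorname{int}(C)$.

H2 is the sequential form of uniform total convexity. Applied to constant sequences, it shows that $D_f(y,x)>0$ for distinct interior points. H5 is weak-to-weak* continuity of $f'$ on $\operatorname{int}(C)$, in the sequential sense.

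## 3 The proximal method with built-in penalization

### 3.1 Two consequences of boundary coerciveness

The following lemma is needed only for convergence of the whole sequence.

**Lemma 3.1.** *Let $f\in\mathcal F$ satisfy H6, and take $y\in\operatorname{int}(C)$.*

*i) If $\{z^k\}\subset\operatorname{int}(C)$ and $\{D_f(y,z^k)\}$ are bounded, then every weak accumulation point of $\{z^k\}$ lies in $\operatorname{int}(C)$.*

*ii) If $f$ also satisfies H3, then $C=B$.*

*Proof.* i) By H6 there is $\epsilon>0$ such that $z^k+h\in C$ for all $k$ and all $\|h\|<\epsilon$. Since $C$ is weakly closed, the weak accumulation points have the same property.

ii) Otherwise some sequence $\{z^k\}\subset\operatorname{int}(C)$ converges strongly to a point of $\partial C$. By H3, $\{f'(z^k)\}$ is a Cauchy sequence, hence bounded. Then
$$D_f(y,z^k)\le D_f(y,z^k)+D_f(z^k,y)=\langle f'(z^k)-f'(y),z^k-y\rangle$$
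is bounded, contradicting H6. $\square$

### 3.2 The algorithm

The data are $f\in\mathcal F$, $\sigma\in[0,1)$ and $\{\lambda_k\}\subset(0,\bar\lambda]$.

**Algorithm** ([15], [8]). Start from $x^0\in\operatorname{int}(C)$. Given $x^k$, find $\tilde x^k,x^{k+1}\in\operatorname{int}(C)$ and $e^k\in B^*$ such that

$$e^k+\lambda_k[f'(x^k)-f'(\tilde x^k)]\in T(\tilde x^k),\qquad f'(x^{k+1})=f'(\tilde x^k)-\lambda_k^{-1}e^k,\tag{3}$$

$$D_f(\tilde x^k,x^{k+1})\le\sigma D_f(\tilde x^k,x^k).\tag{4}$$

Stop if $\tilde x^k=x^k$.

Eliminating $e^k$ from (3), we get

$$v^k:=\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(\tilde x^k).\tag{5}$$

If the algorithm stops, then (4) and H2 give $x^{k+1}=x^k$, so that $0\in T(x^k)$ and $x^k\in S$. From now on the sequence is infinite. As in Theorem 3.5 of [8], we take it as given; existence of the iterates is a separate matter, for which H4 is assumed in [8].

### 3.3 Convergence analysis

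**Theorem 3.2.** *Let $f\in\mathcal F$ satisfy H1 and H2, let $\{x^k\}$, $\{\tilde x^k\}$ be generated by (3)–(4), and assume that $S\ne\emptyset$. Suppose that either*

*(a) $T=\partial g$ for a proper lower semicontinuous convex function $g$, or*

*(b) $T$ is paramonotone in $C$, the set $C\cap\operatorname{dom}T$ is closed and convex, and $f$ satisfies H3(a).*

*Then:*

*i) The sequence $\{x^k\}$ is bounded, it has weak accumulation points, and all of them belong to $S$. In case (a), $\lim_k g(\tilde x^k)=\min_C g$.*

*ii) If $f$ also satisfies H5 and H6, and either H3 holds or $S\cap\operatorname{int}(C)\neq\emptyset$, then $\{x^k\}$ converges weakly to a point of $S$.*

This contains Theorem 3.5 of [8], which assumes H1, H2, H3, H4 and H6 throughout, and pseudomonotonicity of $T$ in case (b).

*Proof.* For $y\in C$ let
$$\Delta_k(y)=D_f(y,x^k)-D_f(y,x^{k+1}).$$
The term $f(y)$ cancels, so $\Delta_k$ is affine. By (5), its linear part is $-\lambda_k^{-1}v^k$. By (4), its value at $\tilde x^k$ is at least $(1-\sigma)D_f(\tilde x^k,x^k)$. Hence

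$$\Delta_k(y)\ \ge\ (1-\sigma)D_f(\tilde x^k,x^k)+\lambda_k^{-1}\langle v^k,\tilde x^k-y\rangle\qquad\text{for all }y\in C.\tag{6}$$

i) Fix any $\bar x\in S$, with $\bar v$ as in (2). For $y=\bar x$ both terms on the right of (6) are nonnegative, because $\langle v^k,\tilde x^k-\bar x\rangle\ge\langle\bar v,\tilde x^k-\bar x\rangle\ge0$. Thus $\{D_f(\bar x,x^k)\}$ is nonincreasing and convergent, and $\{x^k\}$ is bounded by H1. It follows, using (6) and (4), that

$$\Delta_k(\bar x)\to0,\qquad D_f(\tilde x^k,x^k)\to0,\qquad D_f(\tilde x^k,x^{k+1})\to0.\tag{7}$$

By reflexivity, weak accumulation points exist. Let $x^\infty\in C$ be one, with $x^k\rightharpoonup x^\infty$ along an infinite index set $K$. By (7) and H2, $\tilde x^k$ and $x^{k+1}$ also converge weakly to $x^\infty$ along $K$. It suffices to prove that

$$\langle\bar v,x^\infty-\bar x\rangle=0\quad\text{and}\quad\bar v\in T(x^\infty),\tag{8}$$

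since then (2) holds with $x^\infty$ in place of $\bar x$.

*Case (a).* By (2), $\bar x$ minimizes $g$ on $C$. The subgradient inequalities and (6) give
$$0\le\langle\bar v,\tilde x^k-\bar x\rangle\le g(\tilde x^k)-g(\bar x)\le\langle v^k,\tilde x^k-\bar x\rangle\le\bar\lambda\,\Delta_k(\bar x)\to0 .$$
So $g(\tilde x^k)\to\min_Cg$ and $\langle\bar v,x^\infty-\bar x\rangle=0$, and $g(x^\infty)\le g(\bar x)$ by weak lower semicontinuity. Therefore, for all $y\in B$,
$$g(y)\ge g(\bar x)+\langle\bar v,y-\bar x\rangle\ge g(x^\infty)+\langle\bar v,y-x^\infty\rangle,$$
which proves (8).

*Case (b).* By (7), H3(a) applies along $K$ to the pairs $(\tilde x^k,x^k)$ and $(\tilde x^k,x^{k+1})$. Subtracting the two conclusions gives $\Delta_k(x^\infty)\to0$ along $K$. Take $t\in(0,1)$ and $z=(1-t)\bar x+tx^\infty$. Since $\Delta_k$ is affine, $\Delta_k(z)\to0$ along $K$.

The closed convex set $C\cap\operatorname{dom}T$ contains $\bar x$ and all $\tilde x^k$, hence also $x^\infty$ and $z$. Pick $w\in T(z)$. By monotonicity and (6),
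$$\langle w,\tilde x^k-z\rangle\le\langle v^k,\tilde x^k-z\rangle\le\lambda_k\Delta_k(z),$$
so $\langle w,x^\infty-z\rangle\le0$ in the limit. Both $x^\infty-z$ and $z-\bar x$ are positive multiples of $x^\infty-\bar x$, and thus
$$0\le\langle\bar v,z-\bar x\rangle\le\langle w,z-\bar x\rangle\le0 .$$
Hence $\langle\bar v,x^\infty-\bar x\rangle=0$, and paramonotonicity yields $\bar v\in T(z)$. This means that $\langle\bar v-v,z-y\rangle\ge0$ whenever $v\in T(y)$. Letting $t\to1$ and using maximality, we get $\bar v\in T(x^\infty)$, which proves (8).

ii) By Lemma 3.1(ii), there is an interior solution under either alternative. The Bregman distances from it to $x^k$ are nonincreasing, so all weak accumulation points are interior by Lemma 3.1(i). Let $x,y$ be two of them. Both are solutions, so the limit

$$L=\lim_k\,[D_f(y,x^k)-D_f(x,x^k)]=f(y)-f(x)-\lim_k\langle f'(x^k),y-x\rangle\tag{9}$$

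exists. By H5, a subsequence converging weakly to $x$ gives $L=D_f(y,x)$, and one converging weakly to $y$ gives $L=-D_f(x,y)$. Thus $D_f(y,x)=0$ and $x=y$. A bounded sequence in $B$ with a single weak accumulation point converges weakly to it. $\square$

## 4 Particular examples

When all solutions lie on $\partial C$, condition H5 says nothing about the accumulation points. We show that weak convergence still holds for the polyhedral regularizations of [8], and that it can fail in general. In this section $\eta(t)=t\log t$, with $\eta(0)=0$. Note that $D_\eta(\hat t,t_k)\to0$ whenever $0<t_k\to\hat t$, even if $\hat t=0$.

### 4.1 Polyhedra

Let $C=\{x\in B:\zeta_i(x)\ge0,\ i=1,\dots,m\}$, where the $\zeta_i$ are nonconstant continuous affine functions.

**Proposition 4.1.** *Let $f=f_0+\sum_i\eta\circ\zeta_i$ on $C$, where $f_0:B\to\mathbb R$ is continuous, strictly convex and Gâteaux differentiable, and $f_0'$ is weakly sequentially continuous. Under the assumptions of Theorem 3.2(i), $\{x^k\}$ converges weakly to a point of $S$.*

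*Proof.* Let $x\neq y$ be weak accumulation points. The limit $L$ in (9) exists by the proof of Theorem 3.2(i). Along a subsequence converging weakly to $x$ we have $D_\eta(\zeta_i(x),\zeta_i(x^k))\to0$, while $D_\eta(\zeta_i(y),\zeta_i(x^k))\ge0$. Hence $L\ge D_{f_0}(y,x)>0$. By symmetry $-L>0$, a contradiction. $\square$

This covers the Hilbert space and $\ell_p$ cases in Corollary 4.5 of [8].

### 4.2 A sequence which does not converge weakly

Nonconvergent Bregman iterations for Legendre functions are known in finite dimension [1, 12]. Here we need one which meets every hypothesis of Theorem 3.5 of [8] except H3. The slow motion through the basis vectors used below is in the spirit of Hundal's example [9].

**Proposition 4.2.** *There exist a Hilbert space $B$, a closed half-space $C$, a function $f\in\mathcal F$ satisfying H1, H2, H3(a), H4, H5 and H6, a Lipschitz convex function $g:B\to\mathbb R$ and $\{\lambda_k\}\subset(0,1]$ with the following property. For $T=\partial g$ we have $S\neq\emptyset$, and some sequence generated by (3)–(4) with $e^k=0$ is not weakly convergent.*

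The operator $\partial g$ is paramonotone [10]. It is also pseudomonotone, like every maximal monotone operator whose domain is a whole reflexive space [2]. So the example falls under both cases (a) and (b) of [8].

*Proof.* Let $B=\ell_2\times\mathbb R\times\mathbb R$, with points $x=(u,s,t)$, and let $C=\{x:t\ge0\}$. Let $I_1$ and $I_2$ be the sets of odd and even positive integers. On $C$ define $p_i(x)=\max\{u_i-it,0\}$, so that $\|p(x)\|\le\|u\|$, and put

$$\varphi_1(x)=s+\tfrac12\sum_{i\in I_1}p_i(x)^2,\qquad\varphi_2(x)=-s+\tfrac12\sum_{i\in I_2}p_i(x)^2,$$

$$f(x)=\tfrac12\|u\|^2+\eta(t)+\exp\varphi_1(x)+\exp\varphi_2(x).$$

*Step 1: the conditions on $f$.* The function $f$ is convex and lower semicontinuous. On a set where $u$ is bounded and $t$ is bounded away from zero, all but finitely many $p_i$ vanish identically. This gives $f\in\mathcal F$ and H5. For $\hat x=(\hat u,\hat s,\hat t)\in C$ and $x\in\operatorname{int}(C)$,

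$$D_f(\hat x,x)=\tfrac12\|\hat u-u\|^2+D_\eta(\hat t,t)+\sum_{j=1}^2\Big[D_{\exp}(\varphi_j(\hat x),\varphi_j(x))+\exp(\varphi_j(x))\,D_{\varphi_j}(\hat x,x)\Big],\tag{10}$$

$$D_{\varphi_j}(\hat x,x)=\sum_{i\in I_j}\Big[\tfrac12p_i(\hat x)^2+\tfrac12p_i(x)^2-p_i(x)(\hat u_i-i\hat t\,)\Big]\ge\tfrac12\sum_{i\in I_j}\big(p_i(\hat x)-p_i(x)\big)^2.\tag{11}$$

All terms of (10) are nonnegative. The term $D_\eta(\hat t,t)$ gives H6. For fixed $\hat x$, a bound on (10) bounds $\|u\|$ and $t$, and bounds $\varphi_1(x),\varphi_2(x)$ from above. Since $|s|\le\max_j\varphi_j(x)$, H1 follows.

If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then (10) and (11) show that the differences between the values of $u$, $t$, $\varphi_1$ and $p$ at $y^k$ and at $x^k$ tend to zero in norm. The same then holds for $s$, which proves H2.

For H3(a), let $x^k,y^k\rightharpoonup\hat x$ with $D_f(x^k,y^k)\to0$. We have just seen that $x^k-y^k\to0$ and $p(x^k)-p(y^k)\to0$. The term $D_\eta(\hat t,t)$ tends to zero along both sequences. The other terms of (10) are functions of $(u,s,p(x))$ which are Lipschitz on bounded sets. Indeed, the sum $\sum_{i\in I_j} p_i(x)(\hat u_i-i\hat t\,)$ is a bounded linear functional of $p(x)$ if $\hat t=0$, and if $\hat t>0$ it involves a fixed finite set of indices along both sequences. Thus H3(a) holds.

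Finally, $f(x)\ge\frac12\|u\|^2+\eta(t)+2\cosh s$, so $f$ minus any continuous linear functional attains its minimum. The minimizer has $t>0$, because $\varphi_1,\varphi_2$ are nonincreasing in $t$ and $\eta'(0^+)=-\infty$. This is H4.

*Step 2: the components $u^k$ and $s_k$.* Let $\{b^n\}$ be the canonical basis of $\ell_2$. Starting at $\omega^0=b^1$, let the unit vectors $\omega^k$ run along the quarter circle from $b^n$ to $b^{n+1}$ in $2^n$ equal steps, for $n=1,2,\dots$. The angles $\theta_k\in(0,\pi/4]$ between $\omega^k$ and $\omega^{k+1}$ are square summable. Put $\rho(r)=r(1+\exp(r^2/4))$, and define $r_k$ by
$$r_0=1,\qquad\rho(r_{k+1})=\rho(r_k)\cos^2\theta_k .$$
Then $r_k$ decreases strictly to a positive limit. Set
$$u^k=r_k\omega^k,\qquad s_k=\tfrac14\Big(\sum_{i\in I_2}(u_i^k)^2-\sum_{i\in I_1}(u_i^k)^2\Big).$$
When $\omega^k=b^n$ we have $s_k=(-1)^nr_k^2/4$, so $\{s_k\}$ does not converge.

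Let $\tau^k$ be the forward unit tangent at $\omega^{k+1}$ to the quarter circle containing $\omega^k$ and $\omega^{k+1}$. Then $\omega^k=\cos\theta_k\,\omega^{k+1}-\sin\theta_k\,\tau^k$. Also $\langle\tau^k,\omega^j\rangle\ge0$ for $j\geq k+1$. This is clear on the same quarter circle, say from $b^n$ to $b^{n+1}$. On later ones, the $n$-th coordinate of $\omega^j$ is zero and the $(n+1)$-th is nonnegative, as is that of $\tau^k$. Now
$$q^k:=\rho(r_k)\omega^k-\rho(r_{k+1})\omega^{k+1}=\gamma_k\,\omega^{k+1}-\rho(r_k)\sin\theta_k\,\tau^k,$$
with $\gamma_k=\rho(r_k)(\cos\theta_k-\cos^2\theta_k)>0$. Therefore

$$\langle q^k,u^j-u^{k+1}\rangle\le\gamma_k(r_{k+2}-r_{k+1})=:-2m_k<0\qquad(j\ge k+2).\tag{12}$$

*Step 3: the components $t_k$.* Let $\psi(x)=f(x)-\eta(t)$. The vector $u^k$ is nonnegative and finitely supported, and $\varphi_1=\varphi_2=r_k^2/4$ at $(u^k,s_k,0)$. Hence, as $t\downarrow0$, the gradient $\psi'(u^k,s_k,t)$ converges strongly to $(\rho(r_k)\omega^k,0,c_k)$ for some $c_k\in\mathbb R$.

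Take $1\ge t_0>t_1>\dots>0$ and put $x^k=(u^k,s_k,t_k)$. These points are within distance $3$ of each other. Let $\delta_k$ be the distance from $\psi'(x^k)$ to the above limit, and let $d^k=f'(x^k)-f'(x^{k+1})$. For $j\ge k+2$, the contribution of $\eta$ to $\langle d^k,x^j-x^{k+1}\rangle$ is $(\log t_k-\log t_{k+1})(t_j-t_{k+1})<0$. So (12) gives
$$\langle d^k,x^j-x^{k+1}\rangle\le-2m_k+|c_k-c_{k+1}|\,t_{k+1}+3(\delta_k+\delta_{k+1}).$$
The numbers $m_k,c_k$ do not depend on $\{t_k\}$, and each $t_k$ enters at most two of these bounds. Choosing the $t_k$ successively small enough, we obtain

$$\langle d^k,x^j-x^{k+1}\rangle\le-m_k\qquad(j\ge k+2).\tag{13}$$

*Step 4: the function $g$.* Choose $\lambda_k\in(0,1]$ recursively so that
$$\lambda_k(m_k+3\|d^k\|)\le\min\{1,\lambda_0m_0,\dots,\lambda_{k-1}m_{k-1}\},$$
and define
$$a_k(x)=\lambda_k\big(m_k+\langle d^k,x-x^{k+1}\rangle\big),\qquad g=\max\{0,\sup\nolimits_k a_k\}.$$
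The affine functions $a_k$ have slope at most $1$ and satisfy $a_k(x^0)\le1$, so $g$ is finite, convex and Lipschitz.

We have $a_k(x^{k+1})=\lambda_km_k>0$. Moreover $a_j(x^{k+1})\le0$ for $j<k$ by (13), and $a_j(x^{k+1})\le\lambda_km_k$ for $j>k$ by the choice of $\lambda_j$. Thus $g(x^{k+1})=a_k(x^{k+1})$, and consequently $\lambda_kd^k\in\partial g(x^{k+1})$. This is (3)–(4) with $e^k=0$ and $\tilde x^k=x^{k+1}$.

By (13), all $a_k$ are nonpositive at any weak accumulation point of $\{x^k\}$. Such a point lies in $C$ and minimizes $g$ on $B$, so $S\ne\emptyset$. Since $\{s_k\}$ does not converge, $\{x^k\}$ does not converge weakly. $\square$

## 5 Concluding remarks

Features:

- Theorem 3.5 of [8] follows from the single inequality (6), used at a solution and on a segment. No property of $T+N_C$ is required.
- For optimality of the weak accumulation points of a given sequence of iterates, H3, H4 and H6 are unnecessary. Of pseudomonotonicity, only closedness and convexity of the domain are used.
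- Without H3, condition H5 does not guarantee weak convergence of the whole sequence. Given the remaining hypotheses, it does so when some solution is interior.

Open issues:

- We do not know whether H3(a), or closedness of $C\cap\operatorname{dom}T$, can be dropped from case (b) of Theorem 3.2(i).
- The construction in Proposition 4.2 gives no positive lower bound for $\lambda_k$. We do not know whether there is such an example with constant regularization parameters.

## References

[1] Bolte, J., and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program. 195* (2022), 553–603.

[2] Browder, F. E., and Hess, P. Nonlinear mappings of monotone type in Banach spaces. *J. Funct. Anal. 11* (1972), 251–294.

[3] Bùi, M. N., and Combettes, P. L. Bregman forward-backward operator splitting. arXiv:1908.03878.

[4] Burachik, R. S., and Dutta, J. Inexact proximal point methods for variational inequality problems. *SIAM J. Optim. 20*, 5 (2010), 2653–2678.

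[5] Burachik, R. S., and Iusem, A. N. A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. *SIAM J. Optim. 8*, 1 (1998), 197–216.

[6] Burachik, R. S., and Scheimberg, S. A proximal point algorithm for the variational inequality problem in Banach spaces. *SIAM J. Control Optim. 39*, 5 (2001), 1633–1649.

[7] Chen, G., and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim. 3*, 3 (1993), 538–543.

[8] Gárciga Otero, R., and Iusem, A. N. Proximal methods with penalization effects in Banach spaces. Manuscript, IMPA, Rio de Janeiro, January 25, 2002. All numbering and comments refer to this version.

[9] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal. 57* (2004), 35–61.

[10] Iusem, A. N. On some properties of paramonotone operators. *J. Convex Anal. 5*, 2 (1998), 269–278.

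[11] Laude, E. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026).

[12] Li, W., and Wei, K. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853 (2026).

[13] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J. 29* (1962), 341–346.

[14] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc. 73* (1967), 591–597.

[15] Solodov, M. V., and Svaiter, B. F. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res. 25*, 2 (2000), 214–230.
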